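\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\Expect}{\mathbf{E}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\QED}{~~\rule[-1pt]{6pt}{6pt}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\QED\bigskip}

\begin{document}

\title{Sharp finite order moment conditions for the static basket arbitrage problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Aspremont (2003) characterized arbitrage free prices of basket options on $n$ assets by an infinite family of linear matrix inequalities. We show that the inequalities of degree at most $N$ already yield a probability measure that reprices every option to within $C(n/N)^2$ times the bound imposed on its payoff. The constant $C$ is absolute: it does not depend on the number of options, their strikes or their weights. When products of the constraints are included, the same rate holds for the sum of all pricing errors, and it extends to unbounded asset distributions. A market with $O(n)$ options shows that these estimates are optimal in $n$ and $N$ simultaneously.

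\textbf{Keywords}: Static Arbitrage, Basket Options, Truncated Moment Problem, Sums of Squares, Degree Bounds.
\end{abstract}

\section{Introduction}

Let $x\in\reals^n_+$ be the prices of $n$ assets at some maturity, and let $e_i(x)=|w_i^Tx-K_i|$, $i=1,\ldots,n+m$, be the payoffs of these assets and of $m$ basket straddles. Given forward quotes $p_i$, the static arbitrage problem asks for a probability measure $\nu$ on $\reals_+^n$ such that
\begin{equation}\label{eq:problem}
\Expect_\nu[e_i(x)]=p_i,\qquad i=1,\ldots,n+m.
\end{equation}
Optimizing over these measures gives model free bounds on the price of a further option. Calls and puts reduce to straddles by parity.

D'Aspremont \cite{dA03} treats (\ref{eq:problem}) as a moment problem on the semigroup $\mathbb S$ of products $e^\alpha$ of the payoffs. His theorem for compact supports says that a price function $f$ on $\mathbb S$ comes from a measure on $\{x\geq0:\sum_ie_i(x)\leq\beta\}$ exactly when the functions
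\begin{equation}\label{eq:source}
s\mapsto f(s),\qquad s\mapsto f(e_is),\qquad s\mapsto \beta f(s)-\textstyle\sum_if(e_is)
\end{equation}
are positive semidefinite. A companion theorem covers unbounded supports. A computation can only impose these conditions up to some degree $N$, and neither theorem says what is then guaranteed.

We prove a finite order version. If the conditions (\ref{eq:source}) hold up to degree $N\geq2k+1$ and $f(1)=1$, then there is a probability measure $\nu$ with
\begin{equation}\label{eq:intro}
|f(e^\alpha)-\Expect_\nu[e^\alpha]|\leq C\Big(\frac{nk}{N}\Big)^2\beta^{|\alpha|},\qquad|\alpha|\leq k,
\end{equation}
where $C$ is an absolute constant (Theorem~\ref{th:compact}). The compact theorem of \cite{dA03} is the limit $N\to\infty$. The common bound $\beta$ may be replaced by a separate bound on each payoff. If products of the constraints are also imposed, the \emph{sum} of the errors on the $n+m$ quotes is at most $C\beta(n/N)^2$. With no assumption on the support, we obtain a test of degree $N$ that certifies (\ref{eq:problem}) up to a total error $C(n/N)^2\sum_ip_i$ (Theorem~\ref{th:unbounded}). These last three estimates are attained, up to a constant, for all large $n$ (Theorem~\ref{th:lower}). So the degree needed for a small relative accuracy $\epsilon$ is of order $n/\sqrt\epsilon$ in the worst case, however many options are quoted.

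The proof splits $f$ into pieces under which the options have almost no time value, and replaces each piece by a point mass at its mean. To split $f$, we multiply it by products of $O(n)$ options that are out of the money at the current mean. Each factor forces its option into the money at the new mean. Since $\reals^n$ carries few exercise patterns, this also settles most of the options that were not chosen. The counting step holds coefficient by coefficient, so it remains valid when $f$ is not a measure.

Several ingredients are borrowed. Reweighting truncated moment functions is a standard rounding device \cite{BRS11,BKS17}. The counting step is an algebraic form of the double sampling argument of \cite{VC71,HW87}, and we combine it with the majority of three votes used in boosting \cite{Sch90,Sim15}. Sampling errors of mass $\epsilon$ at cost $\epsilon^{-1/2}$ has a counterpart in quantum learning \cite{SSG23}. Lemma~\ref{lem:variance} is a variant of the squared kernel method \cite{FF21,GKV26}. The lower bound starts from the parity systems of \cite{Gri01,Sch08} and, like \cite{Ste96}, exploits the limited resolution of polynomials of a given degree.

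Problem (\ref{eq:problem}) is NP-hard \cite{BP02}. Special cases have explicit solutions \cite{HLW05,dAEG06}, and the general case can be solved by exponentially large linear programs \cite{BB06} or by cutting planes \cite{NPX20}. We do not claim a faster algorithm than these. Our subject is the strength of the moment conditions, which were developed further in \cite{dA05,HKK21}. The closest quantitative results are the general degree bounds of \cite{HVZ26} and the optimal ones announced, with formal proofs, in \cite{TB26}. For a fixed market and a fixed portfolio, the latter give an error $O(N^{-2}\log^4N)$, or $O(N^{-2}\log^2N)$ with products of constraints. Their constants depend on all the data and on the number $n+m$ of variables. The faster rates in \cite{TB26} need regularity conditions that fail at a strike, where the relation $e_i^2=(w_i^Tx-K_i)^2$ is singular. For basket markets, our results remove the logarithms and the dependence on $m$ and on the data, and they identify the dependence on $n$.

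Section two proves the finite order theorems in the compact and unbounded cases and then shows that they are sharp. Section three draws the consequences for price bounds and hedging portfolios.

\section{Static arbitrage constraints}

Throughout, $C$, $c$ and the constants implied by $O(\cdot)$ are positive and absolute. They may change from line to line, and we make no attempt to keep them moderate.

\subsection{Market structure}

Write $\ell_i(x)=w_i^Tx-K_i$, with $e_i=\ell_i=x_i$ for $i\leq n$. Prices must respect the relations $e_i^2=\ell_i^2$. This is implicit in \cite{dA03}, where semicharacters are identified with points, and we need no other relation. Thus $\A$ denotes the algebra of real polynomials in $e_1,\ldots,e_{n+m}$ modulo these relations, and $\A_d$ is the span of the $e^\alpha$ with $|\alpha|\leq d$. A price function of degree $N$ is a linear form on $\A_N$.

Let $\Omega=\{1,\ldots,n+m\}\times\{+,-\}$ index the calls and puts. For $\omega=(i,\pm)$, set $\ell_\omega=\pm\ell_i$ and $u_\omega=(e_i+\ell_\omega)/2$. In $\A$ we have
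\begin{equation}\label{eq:relations}
u_\omega^2=u_\omega e_i=u_\omega\ell_\omega,\qquad e_i^2=u_{(i,+)}^2+u_{(i,-)}^2 .
\end{equation}
A \emph{selection} is a subset of $\Omega$ containing exactly one of $(i,+)$ and $(i,-)$ for each $i$. The options that are out of the money at $x$ form the selection
\[
H(x)=\{(i,+):\ell_i(x)\leq0\}\cup\{(i,-):\ell_i(x)>0\}.
\]
In particular $\ell_\omega(x)\leq0$ for all $\omega\in H(x)$.

\subsection{Positive semidefinite functions of finite order}\label{ss:order}

We treat two systems of conditions together. Each has a set $\mathcal G$ of generators and a support $X$.
\begin{itemize}
\item[(B)] \emph{Bounds on the payoffs.} Given $b_i>0$, the set $\mathcal G$ consists of $1$, the $e_i$ and the $b_i-e_i$. The support is $X=\{x\geq0:e_i(x)\leq b_i\mbox{ for all }i\}$.
\item[(P)] \emph{Products.} Given $\beta>0$, the set $\mathcal G$ consists of $1$ and all products of the $u_\omega$ and $\beta-\sum_ie_i$. The support is $X=\{x\geq0:\sum_ie_i(x)\leq\beta\}$.
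\end{itemize}
Let $\Cone_d$ be the convex cone generated by the elements $gh^2$, where $g\in\mathcal G$ has $j$ factors of degree one, $h\in\A_l$ and $j+2l\leq d$.

\begin{definition}
A linear form on $\A_N$ has \emph{order $N$} if it is nonnegative on $\Cone_N$.
\end{definition}

This is a finite system of linear matrix inequalities. The conditions (\ref{eq:source}), truncated at degree $N$, follow from (P). They imply (B) with $b_i=\beta$, because $\beta-e_i=(\beta-\sum_je_j)+\sum_{j\neq i}e_j$.

In the proofs of this subsection and the next, we rescale the payoffs so that $b_i=1$ in (B) and $\beta=1$ in (P). We write ``$h\preceq h'$ in degree $d$'' for $h'-h\in\Cone_d$. In case (B), let $\Sigma_d$ be the cone of sums of squares of elements of $\A_{\lfloor d/2\rfloor}$. In case (P), let $\Sigma_d=\Cone_d$. In both cases
\[
\Sigma_d\subset\Cone_d,\qquad\Sigma_d\Sigma_{d'}\subset\Sigma_{d+d'},\qquad\Sigma_d\,\Cone_{d'}\subset\Cone_{d+d'}.
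\]
So inequalities may be multiplied by elements of $\Sigma_d$. If $L$ has order $N$ and $\sigma\in\Sigma_d$, the shifted form $L_\sigma=L(\sigma\,\cdot)$ has order $N-d$. We use three elementary facts.

\emph{Substitution.} By the Markov--Luk\'acs theorem \cite[\S1.21]{Sze75}, a polynomial $\phi\geq0$ on $[z_0,z_1]$ equals $(z-z_0)\phi_0+(z_1-z)\phi_1$, where $\phi_0,\phi_1$ are sums of squares of degree at most $\deg\phi$. Hence $z_0\preceq h\preceq z_1$ in degree $d$ implies $\phi(h)\succeq0$ in degree $d(1+\deg\phi)$.

\emph{Bounds.} For $z>0$, $h^2\preceq z^2$ implies $\pm h\preceq z$, because $2z(z\mp h)=(z\mp h)^2+z^2-h^2$. Since $0\preceq e_i\preceq1$ in degree one, we have $e_i^2\preceq e_i\preceq1$ in degree three. Telescoping gives
\begin{equation}\label{eq:monomial}
e^{2\alpha}\preceq1,\qquad\pm e^\alpha\preceq1\qquad\mbox{in degree }2|\alpha|+1 .
\end{equation}

\emph{Means.} If $L$ has order at least three and $L(1)>0$, its mean $x_L=L(x)/L(1)$ lies in $X$. Indeed $x_L\geq0$ and $e_i(x_L)L(1)=|L(\ell_i)|$. In case (B), $L(\ell_i)^2\leq L(1)L(e_i^2)\leq L(1)^2$. In case (P), $|L(\ell_i)|\leq L(e_i)$.

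When a statement asks for order at least $Cd$, the constant is chosen so that every polynomial and inequality in its proof has degree at most a third of the order. If $L_\sigma(1)=0$, the Cauchy--Schwarz inequality then shows that $L_\sigma$ vanishes on all polynomials to which it is applied. Such \emph{null} pieces are omitted from sums that involve their means.

\subsection{The compact case}

Let $D\geq1$ be an integer and $\delta=D^{-2}$. We start with a classical approximation of $z^{-1/2}$.

\begin{lemma}\label{lem:a}
There is a polynomial $a$ of degree at most $9D$ such that $\psi(z)=1-za(z)^2$ satisfies $0\leq\psi(z)\leq1$ and $z\psi(z)\leq\delta/8$ on $[0,1]$.
\end{lemma}
\begin{proof}
Let $M=18D$ and let $\tau$ have the Fej\'er--Korovkin density on $[-\pi,\pi]$. This is an even nonnegative trigonometric polynomial of degree $M$ with $\Expect\cos\tau=\cos(\pi/(M+2))$, see \cite[\S1.6]{BN71}. The function $\varphi(\vartheta)=\Expect\,\mathrm{sign}\cos(\vartheta+\tau)$ is an even trigonometric polynomial of degree at most $M$, and $\varphi(\vartheta+\pi)=-\varphi(\vartheta)$. So $\varphi=va(v^2)$ with $v=\cos\vartheta$ and $\deg a\leq9D$. Clearly $|\varphi|\leq1$.

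For $v\neq0$, the signs of $\cos(\vartheta+\tau)$ and $v$ can differ only if $v^2\leq4\sin^2(\tau/2)=2-2\cos\tau$. This has probability at most $\pi^2/(Mv)^2$. Therefore
\[
v^2(1-\varphi^2)\leq2v^2(1-|\varphi|)\leq4\pi^2/M^2\leq\delta/8 ,
\]
which is the claim with $z=v^2$.
\end{proof}

Fix weights $\lambda_i\geq0$ with $\sum_i\lambda_i\leq1$ in case (B), and take $\lambda_i=1$ in case (P). For $\omega=(i,\pm)$ put $q_\omega=\lambda_iu_\omega$. For $H\subset\Omega$ write $q(H)=\sum_{\omega\in H}q_\omega$, and likewise for other families indexed by $\Omega$. In both cases $q(\Omega)\preceq1$. System (B) does not state that calls and puts are nonnegative, so we replace them by squares.

\begin{lemma}\label{lem:r}
There are $r_\omega\in\Sigma_{O(D)}$ such that:
\begin{enumerate}
\item[(i)] $\pm(q(H)-r(H))\preceq\delta$ in degree $O(D)$, for all $H\subset\Omega$;
\item[(ii)] if $L$ has order at least $CD$ and $L(r_\omega)>0$, then $L(r_\omega\ell_\omega)>0$.
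\end{enumerate}
\end{lemma}
\begin{proof}
In case (P) take $r_\omega=u_\omega$. Then (ii) follows from $L(u_\omega)^2\leq L(1)L(u_\omega^2)$ and (\ref{eq:relations}).

In case (B) take $r_\omega=\lambda_iu_\omega^2a(e_i)^2$. By (\ref{eq:relations}), $q_\omega-r_\omega=\lambda_iu_\omega\psi(e_i)$, and
\[
u_\omega^2\psi(e_i)^2\preceq e_i^2\psi(e_i)^2\preceq(\delta/8)^2 .
\]
So $\pm(q_\omega-r_\omega)\preceq\lambda_i\delta/8$, and summing gives (i). For (ii), let $L'$ be the shift of $L$ by $\lambda_ia(e_i)^2$. Since $u_\omega^4=u_\omega^2e_i^2\preceq u_\omega^2e_i=u_\omega^2\ell_\omega$, we get $0<L'(u_\omega^2)^2\leq L'(1)L'(u_\omega^2\ell_\omega)$.
\end{proof}

The next lemma is the sampling step. We use words in the alphabet $\Omega\cup\{*\}$, where the star records a failed draw and $\ell_*=1$. A point $x\in\reals^n$ \emph{agrees} with a word if $\ell_\omega(x)>0$ for each of its letters $\omega$.

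\begin{lemma}\label{lem:sample}
Let $H\subset\Omega$ and $0<\zeta\leq1/2$. There are finitely many words $W$ and elements $\sigma_W\in\Sigma_{d}$, with $d=O(nD/\zeta^2)$, such that:
\begin{enumerate}
\item[(i)] $1\preceq\sum_W\sigma_W\preceq1+2\zeta$ in degree $d$;
\item[(ii)] $\sigma_W\in r_\omega\Sigma_d$ for each letter $\omega\neq*$ of $W$;
\item[(iii)] if, for each $W$, we are given finitely many $\tau_{Wj}\in\Sigma_{d'}$ with $\sum_j\tau_{Wj}\preceq2$ in degree $d'$, and points $x_{Wj}$ that agree with $W$, then, in degree $d+d'$,
\[
\sum_{W,j}\sigma_W\tau_{Wj}\;r\big(H\cap H(x_{Wj})\big)\preceq\frac{q(H)+2\delta}{32}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y=(q(H)+2\delta)/4$. Lemma~\ref{lem:r}, applied to $H$ and its complement, gives $\delta/4\preceq y\preceq1$ and $r(H)\preceq4y$. On $[\delta/4,1]$ we have $1/2\leq za(z)^2\leq1$. Define the following elements of $\Sigma_{O(D)}$:
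\[
t_\omega=\tfrac{\zeta}{4}\,a(y)^2r_\omega\quad(\omega\in H),\qquad P=t(H),\qquad Y=y^2a(y)^2 .
\]
Since $y\in\A_1$, substituting it into a polynomial of degree $O(D)$ adds only $O(D)$ to the degree of the inequalities $\delta/4\preceq y\preceq1$. So, in degree $O(D)$, we have $P\preceq\zeta ya(y)^2\preceq\zeta$, $Y\preceq y$ and $1\preceq4Ya(y)^2$. The last inequality gives
\begin{equation}\label{eq:rt}
r(H')\preceq\frac{16}{\zeta}\,Y\,t(H'),\qquad H'\subset H .
\end{equation}

For a word $W$ in $H\cup\{*\}$ with $j$ stars, let $\sigma_W$ be $(1-P)^{2\lfloor j/2\rfloor}$ times the product of the $t_\omega$ over its other letters. The exponent is even, so $\sigma_W$ lies in the cone $\Sigma$ of its degree and satisfies (ii). It does not depend on the order of the letters. The sum of $\sigma_W$ over all words of a given length $l$ is $\phi(P)$, where
\[
\phi(z)=\sum_{j=0}^l\binom ljz^{l-j}(1-z)^{2\lfloor j/2\rfloor}.
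\]
On $[0,\zeta]$ we have $1\leq\phi\leq1/(1-\zeta)\leq1+2\zeta$. So the inequalities in (i) hold for every length $l$, in degree $O(lD)$. Put $\gamma=2^{-10}\zeta$ and $R=\lceil12n/\gamma^2\rceil$, and take for $W$ all words of length $R-2n$.

It remains to prove (iii). Call a word $U$ of length $R$ \emph{separated} if there is an $x$ with $\ell_\omega(x)>0$ for its first $R-2n$ letters and $\ell_\omega(x)\leq0$ for its last $2n$ letters. For a fixed $U$, the number of sets $\{l:\ell_{U_l}(x)\leq0\}$, as $x$ varies, is at most $\sum_{j\leq n}\binom Rj\leq(3R/n)^n$. Indeed, for small $\eta>0$ these sets correspond to distinct open cells of the arrangement of hyperplanes $\ell_{U_l}=\eta$. A uniform permutation sends a uniform set of $2n$ positions to the end of the word. So the fraction of the rearrangements of $U$ that are separated is at most
\[
\Big(\frac{3R}{n}\Big)^n\binom{R}{2n}^{-1}\leq\Big(\frac{12n}{R}\Big)^n\leq\gamma^{2n}.
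\]
As $\sigma_U$ is invariant under rearrangement,
\[
\sum_{U\ \mathrm{separated}}\sigma_U\preceq\gamma^{2n}\sum_U\sigma_U\preceq2\gamma^{2n}.
\]

Write $H_{Wj}=H\cap H(x_{Wj})$ and expand $t(H_{Wj})^{2n}$ over words $V\in H^{2n}$. If all letters of $V$ lie in $H_{Wj}$, the point $x_{Wj}$ shows that the concatenation $WV$ is separated. Hence
\[
\sum_{W,j}\sigma_W\tau_{Wj}\,t(H_{Wj})^{2n}
=\sum_{W,V}\sigma_{WV}\sum_{j:\,V\in H_{Wj}^{2n}}\tau_{Wj}
\preceq2\sum_{U\ \mathrm{separated}}\sigma_U\preceq4\gamma^{2n}.
\]
The polynomial $\gamma+\gamma^{1-2n}z^{2n}-z$ is nonnegative on $\reals$, so it is a sum of squares. Together with $\sum\sigma_W\tau_{Wj}\preceq4$, this yields $\sum\sigma_W\tau_{Wj}\,t(H_{Wj})\preceq8\gamma$. By (\ref{eq:rt}), the left side of (iii) is $\preceq128\gamma Y/\zeta=Y/8\preceq y/8$. Every step has degree at most $d'+O(RD)$.
\end{proof}

We measure progress by the weighted time value of the options,
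\[
J(L)=\sum_i\min\{L(q_{(i,+)}),L(q_{(i,-)})\}.
\]
This is the minimum of $L(q(H))$ over all selections $H$. When $L(1)>0$, it is attained at $H(x_L)$. Two rounds of sampling reduce it by a constant factor.

\begin{lemma}\label{lem:contract}
Let $0<\zeta\leq1/2$ and let $L$ have order at least $CnD/\zeta^2$. There is a finite family of multipliers $\sigma\in\Sigma_d$, with $d=O(nD/\zeta^2)$, such that $1\preceq\sum\sigma\preceq(1+2\zeta)^2$ in degree $d$ and
\[
\sum_\sigma J(L_\sigma)\leq\tfrac18J(L)+5\delta L(1).
\]
\end{lemma}
\begin{proof}
If $L(1)=0$, take the single multiplier $1$. Otherwise assume $L(1)=1$. Apply Lemma~\ref{lem:sample} to $H_0=H(x_L)$ to get the $\sigma_W$. Let $L_W$ be the shift of $L$ by $\sigma_W$, let $x_W$ be its mean, and put $H_W=H(x_W)$. For a null piece put $H_W=H_0$. Apply the lemma again to each $H_W$ to get multipliers $\sigma'_{W,V}$. Our family consists of the products $\sigma_W\sigma'_{W,V}$, and the bounds on their sum follow from Lemma~\ref{lem:sample}(i). Define $L_{W,V}$, $x_{W,V}$ and $H_{W,V}$ from these products in the same way.

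By Lemmas~\ref{lem:sample}(ii) and \ref{lem:r}(ii), $x_W$ agrees with $W$, and $x_{W,V}$ agrees with both $W$ and $V$. The elements of $\Omega$ lying in at least two of $H_0,H_W,H_{W,V}$ form a selection. Using it to bound $J$, we get
\[
J(L_{W,V})\leq L_{W,V}\Big(\delta+r(H_0\cap H_W)+r(H_0\cap H_{W,V})+r(H_W\cap H_{W,V})\Big).
\]
Sum over the pieces that are not null. The first term contributes at most $4\delta$. The second and third contribute at most $(J(L)+2\delta)/32$ each. This is Lemma~\ref{lem:sample}(iii) for $H_0$, with the multipliers $\sigma'_{W,V}$ and the points $x_W$ or $x_{W,V}$. For the fourth term, use the same statement for $H_W$, with multipliers $\tau=1$ and points $x_{W,V}$, and apply $L_W$. The contribution is at most $1/32$ times
\begin{align*}
\sum_WL_W(q(H_W)+2\delta)&\leq\sum_WL_W(q(H_0)+2\delta)\leq\sum_WL_W(r(H_0)+3\delta)\\
&\leq2L(r(H_0)+3\delta)\leq2J(L)+8\delta .
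\end{align*}
The first inequality holds because $H_W$ is an optimal selection for $L_W$. The four contributions add up to at most $J(L)/8+5\delta$.
\end{proof}

We now iterate. Early rounds need only low accuracy, so the degrees form a geometric series and no logarithm appears.

\begin{proposition}\label{prop:split}
Let $D$ be a power of two and let $L$ have order at least $CnD$. There is a finite family of multipliers $\sigma\in\Sigma_{O(nD)}$ such that $1\preceq\sum\sigma\preceq33/32$ in degree $O(nD)$ and
\[
\sum_\sigma\sum_i\lambda_i\big|L_\sigma\big(e_i-e_i(x_{L_\sigma})\big)\big|\leq50\,\delta L(1).
\]
\end{proposition}
\begin{proof}
We may assume $L(1)=1$. Let $D=2^T$. In round $l=0,\ldots,T$, apply Lemma~\ref{lem:contract} to every current piece, with parameters $D_l=2^l$ and $\zeta_l=2^{-10-(T-l)/4}$. The total degree, and the order required, are $O(\sum_ln2^l2^{(T-l)/2})=O(nD)$. At every stage the sum of the accumulated multipliers lies between $1$ and $\prod_l(1+2\zeta_l)^2\leq33/32$ for the order $\preceq$.

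Let $J_l$ be the sum of the time values of the pieces before round $l$. Then $J_0\leq1/2$ and $J_{l+1}\leq J_l/8+10\cdot4^{-l}$. By induction $J_l\leq80\cdot4^{-l}$, so $J_{T+1}\leq20\delta$.

For a final piece $L'$, the inner sum in the statement equals $2\sum_{\omega\in H(x_{L'})}|L'(q_\omega)|$. By Lemma~\ref{lem:r}(i), the negative numbers among the $L'(q_\omega)$ add up to at least $-\delta L'(1)$. The inner sum is therefore at most $2J(L')+4\delta L'(1)$, and the result follows.
\end{proof}

This is enough for the traded payoffs. To price their products we also need pieces of small variance. In case (B), map the span of the range of $x\mapsto(\sqrt{\lambda_i}\,\ell_i(x))_i$ into $\reals^{n+1}$ by a linear isometry. This gives an affine map $v:\reals^n\to\reals^{n+1}$ with $\|v\|^2=\sum_i\lambda_ie_i^2\preceq1$ in degree three.

\begin{lemma}\label{lem:variance}
In case (B), if $D\geq C$, there are finitely many $\kappa_j\in\Sigma_{O(nD)}$ and $c_j\in\reals^{n+1}$ such that $1\preceq\sum_j\kappa_j\preceq33/32$ and $\sum_j\kappa_j\|v-c_j\|^2\preceq C\delta$, in degree $O(nD)$.
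\end{lemma}
\begin{proof}
Let $d=n+1$ and let $\kappa(w)$ be the multiple of $\psi(\|w\|^2/9)^{2d+2}$ that is a probability density on the ball $\|w\|\leq3$ in $\reals^d$. We have $\psi(0)=1$, and Markov's inequality gives $|\psi'|\leq2(19D)^2$ on $[0,1]$. In terms of $\rho=D\|w\|/3$, it follows that $\psi\geq1/2$ for $\rho\leq1/40$, while $\psi\leq\rho^{-2}$ throughout. Thus
\[
\int_0^D\psi^{2d+2}\rho^{d-1}\,d\rho\geq\frac{160^{-d}}{4d},\qquad
\int_{160\leq\rho\leq D}\psi^{2d+2}\rho^{d+1}\,d\rho\leq\frac{160^{-3d-2}}{3d+2}.
\]
So the mean of $\rho^2$ under $\kappa$ is at most $160^2+1$, and that of $\|w\|^2$ is at most $C\delta$.

Consider the polynomials in $v$
\[
\int_{\|c\|\leq2}\kappa(v-c)\,dc\qquad\mbox{and}\qquad\int_{\|c\|\leq2}\kappa(v-c)\|v-c\|^2\,dc .
\]
For $\|v\|\leq1$, the range of $v-c$ contains the unit ball and lies in the ball of radius three. So the first polynomial takes values in $[1-C\delta,1]$ there, and the second is at most $C\delta$. By orthogonal invariance both are polynomials in $\|v\|^2$, so these bounds hold for $\preceq$ by substitution. Replace the integrals by an exact finite cubature with positive weights, which exists by Carath\'eodory's theorem, and divide by $1-C\delta$.
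\end{proof}

We can now prove the main result, which we state without rescaling.

\begin{theorem}\label{th:compact}
There is an absolute constant $C$ such that the following holds in every basket market with $n$ assets.
\begin{enumerate}
\item[(i)] Let $k\geq1$ and $N\geq2k+1$. If $f$ has order $N$ for {\rm(B)} and $f(1)=1$, there is a probability measure $\nu$ on $X$ with
\[
|f(e^\alpha)-\Expect_\nu[e^\alpha]|\leq C\Big(\frac{nk}{N}\Big)^2b^\alpha\qquad\mbox{for all }|\alpha|\leq k.
\]
\item[(ii)] Let $N\geq3$. If $f$ has order $N$ for {\rm(P)} and $f(1)=1$, there is a probability measure $\nu$ on $X$ with
\[
\sum_{i=1}^{n+m}|f(e_i)-\Expect_\nu[e_i]|\leq C\Big(\frac nN\Big)^2\beta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Rescale as before, and put $k=1$ in case (P). The compact set $X$ contains $x_f$, so it is not empty. Consider
\[
F=\mu_0+\sum_{1\leq|\alpha|\leq k}\mu_\alpha e^\alpha,\qquad\min_XF=0,
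\]
where $\sum_{\alpha\neq0}|\mu_\alpha|\leq1$ in case (B) and $\max_{\alpha\neq0}|\mu_\alpha|\leq1$ in case (P). The moment vectors of probability measures on $X$ form a compact convex set. By the dual formula for the distance to this set, it suffices to prove $f(F)\geq-C(nk/N)^2$ for every such $F$.

We have $|\mu_0|\leq1$ and $\pm F\preceq2$ in degree $2k+1$. Let $\epsilon_N$ be the least $\epsilon\geq0$ such that $L(F+\epsilon)\geq0$ for all $L$ of order $N$. Then $\epsilon_N\leq2$ for $N\geq2k+1$. We will show that, for a large absolute constant $C_1$,
\begin{equation}\label{eq:recursion}
\epsilon_N\leq C(nk/N)^2+\tfrac18\,\epsilon_{\lceil N/2\rceil}\qquad\mbox{when }N\geq C_1nk .
\end{equation}
Induction on $N$ then gives $\epsilon_N\leq2\max(C,C_1^2)(nk/N)^2$, as required.

Fix $L$ of order $N\geq C_1nk$ with $L(1)=1$. Choose a power of two $D$ comparable to $N/n$, small enough that Proposition~\ref{prop:split} applies and that the construction in Step 1 has degree at most $N/4$. If $C_1$ is large, Lemma~\ref{lem:variance} applies too.

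\emph{Step 1. There is a $G$ with $7/8\preceq G\preceq1$ in degree $N/4$ and $L(GF)\geq-Ck^2\delta$.}

In case (P), use the multipliers of Proposition~\ref{prop:split}. In case (B), take $\lambda_i=k^{-1}\sum_\alpha|\mu_\alpha|\alpha_i$, apply the proposition to each $L_{\kappa_j}$, and multiply the resulting multipliers by $\kappa_j$. In both cases we get a family with $1\preceq\sum\sigma\preceq(33/32)^2\leq8/7$, and we set $G=\frac78\sum\sigma$.

Let $L'=L_\sigma$ be a piece with mean $\bar x$, and put $\Delta_i=e_i-e_i(\bar x)$. We have $F(\bar x)\geq0$ because $\bar x\in X$. In case (P) this gives $L'(F)\geq-\sum_i|L'(\Delta_i)|$, and the proposition completes the step.

In case (B), write $e^\alpha=e_{i_1}\cdots e_{i_l}$ and telescope twice:
\[
e^\alpha-e^\alpha(\bar x)=\sum_j\theta_j\Delta_{i_j}+\sum_{j<j'}\theta_{jj'}\Delta_{i_j}\Delta_{i_{j'}}\prod_{j''>j'}e_{i_{j''}} .
\]
The coefficients $\theta$ are products of numbers $e_i(\bar x)$, so they lie in $[0,1]$. By Cauchy--Schwarz and (\ref{eq:monomial}), the value of $L'$ on a term of the second sum has modulus at most $\frac12L'(\Delta_{i_j}^2+\Delta_{i_{j'}}^2)$. Hence
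\begin{equation}\label{eq:piece}
L'(F)\geq-k^2\sum_i\lambda_i\big(|L'(\Delta_i)|+L'(\Delta_i^2)\big).
\end{equation}
The relation $e_i^2=\ell_i^2$ gives $L'(\Delta_i^2)=L'((\ell_i-\ell_i(\bar x))^2)-2e_i(\bar x)L'(\Delta_i)$. If $L'$ comes from $\kappa_j$, then
\[
\sum_i\lambda_iL'\big((\ell_i-\ell_i(\bar x))^2\big)=L'(\|v-v(\bar x)\|^2)\leq L'(\|v-c_j\|^2).
\]
The sum of the right sides over all pieces is at most $\frac{33}{32}\sum_jL(\kappa_j\|v-c_j\|^2)\leq C\delta$. Summing (\ref{eq:piece}) and using the proposition completes the step.

\emph{Step 2. The remainder $1-G$.}

Let $\epsilon'=\epsilon_{\lceil N/2\rceil}$ and $h=(F+\epsilon')/4\in\A_k$. If $\sigma\in\Sigma_{\lfloor N/2\rfloor}$, then $L_\sigma$ has order $\lceil N/2\rceil$, so $L(\sigma h)\geq0$ and $L(\sigma(1-h))\geq0$. By the Markov--Luk\'acs theorem, $L(\phi(h))\geq0$ whenever $\phi\geq0$ on $[0,1]$ and $k\deg\phi\leq N/2$.

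Take $a$ and $\psi$ from Lemma~\ref{lem:a}, now with parameter $D'=\lfloor N/(100k)\rfloor$. Then
\[
h=(ha(h))^2+h\psi(h),\qquad L\big((h\psi(h))^2\big)\leq(8D'^2)^{-2}.
\]
The square $(ha(h))^2$ has degree at most $N/5$, so $L((1-G)(ha(h))^2)\geq0$. Also $(1-G)^2\preceq1$ in degree $3N/4$. Cauchy--Schwarz now gives $L((1-G)h)\geq-1/(8D'^2)$. Therefore
\[
L(F)=L(GF)+4L((1-G)h)-\epsilon'L(1-G)\geq-Ck^2\delta-\frac1{2D'^2}-\frac{\epsilon'}8 .
\]
This proves (\ref{eq:recursion}).
\end{proof}

Part (i) with $b_i=\beta$ is (\ref{eq:intro}). If the conditions (\ref{eq:source}) hold in all degrees, let $N\to\infty$ and then $k\to\infty$. A weak limit $\nu$ of the measures represents $f$ exactly. Since $\int(\beta-\sum_ie_i)h^2\,d\nu\geq0$ for all polynomials $h$, the Weierstrass theorem puts its support in $\{\sum_ie_i\leq\beta\}$, and it also gives uniqueness. This recovers the compact theorem of \cite{dA03}.

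\subsection{The unbounded case}

For measures on all of $\reals^n_+$, \cite{dA03} adjoins the function $(1+\sum_ie_i^2)^{-1}$ to the semigroup. We use a change of num\'eraire instead, which reduces the problem to the compact case with one more asset.

Let $\mathcal P$ be the closure of the set of vectors $p$ for which (\ref{eq:problem}) has a solution. By separation, $p\in\mathcal P$ exactly when no portfolio of cash and the $e_i$ has a nonnegative payoff and a negative price. Let $p\geq0$ and $\Pi=\sum_ip_i>0$. Consider the market with assets $(x_0,x)\in\reals_+^{n+1}$ and payoffs $x_0$ and
\[
\tilde e_i(x_0,x)=|w_i^Tx-K_ix_0/\Pi|,\qquad i=1,\ldots,n+m .
\]
These are positively homogeneous, and $\tilde e_i(\Pi,x)=e_i(x)$. We say that $p$ \emph{passes the test of order $N$} if this market has a form $f$ of order $N$ for (P), with $\beta=3\Pi$, such that $f(1)=1$, $f(x_0)=\Pi$ and $f(\tilde e_i)=p_i$.

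\begin{theorem}\label{th:unbounded}
If $p\in\mathcal P$, then $p$ passes the tests of all orders. If $p$ passes the test of order $N\geq Cn$, there is a probability measure $\nu$ on $\reals_+^n$ with
\[
\sum_{i=1}^{n+m}|p_i-\Expect_\nu[e_i]|\leq C\Big(\frac nN\Big)^2\sum_{i=1}^{n+m}p_i .
\]
In particular, $p\in\mathcal P$ if and only if it passes all the tests. The same holds for the test built on {\rm(B)} with $b_i=3\Pi$, with a maximum in place of the sum on the left.
\end{theorem}
\begin{proof}
Let $\nu$ have a price vector $p'$ with $\sum_ip'_i\leq2\Pi$, and set
\[
Z(x)=\frac{\Pi+\sum_ie_i(x)}{\Pi+\sum_ip_i'} .
\]
The image of $Z\nu$ under $x\mapsto(\Pi,x)/Z(x)$ is a probability measure with prices $(\Pi,p')$. It is supported in the compact set where $x_0+\sum_i\tilde e_i\leq3\Pi$. Letting $p'\to p$ and taking a weak limit proves the first claim.

For the second, let $\|\cdot\|$ be the $\ell_1$ norm in case (P) and the maximum norm in case (B). Theorem~\ref{th:compact} gives a compactly supported probability measure $\tilde\nu$ whose prices $(p_0',p')$ are within $\epsilon\Pi$ of $(\Pi,p)$, with $\epsilon=C(n/N)^2$. After a small translation in $x_0$, and after doubling $\epsilon$, we may assume $x_0>0$ on its support. The hypothesis on $N$ ensures $\epsilon\leq1/2$.

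Let $\nu$ be the image of $(x_0/p_0')\tilde\nu$ under $(x_0,x)\mapsto\Pi x/x_0$. This is a probability measure with price vector $(\Pi/p_0')p'$, and
\[
\Big\|\frac{\Pi}{p_0'}p'-p\Big\|\leq\frac\Pi{p_0'}\|p'-p\|+\Big|\frac\Pi{p_0'}-1\Big|\,\|p\|\leq4\epsilon\Pi ,
\]
as claimed.
\end{proof}

\subsection{Sharpness}

We use the following theorem of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08}. There are an integer $C_0$ and a constant $c_0>0$ such that, for all large $d$, there is a system of $M=C_0d$ equations
\[
\prod_{i\in I_j}\xi_i=\chi_j,\qquad|I_j|=3,\quad\chi_j=\pm1,
\]
in the unknown $\xi\in\{\pm1\}^d$, with two properties. First, every $\xi$ violates at least $M/3$ of the equations. Second, there is a linear form $\widetilde\Expect$ on the functions of degree at most $2\lceil c_0d\rceil$ on the cube such that
\[
\widetilde\Expect1=1,\qquad\widetilde\Expect\prod_{i\in I_j}\xi_i=\chi_j,\qquad\widetilde\Expect g^2\geq0\quad\mbox{if }\deg g\leq\lceil c_0d\rceil .
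\]
Extend $\widetilde\Expect$ by zero on the multilinear monomials of higher degree. By Cauchy--Schwarz it has modulus at most one on every monomial. Hence $|\widetilde\Expect g|\leq2^d\,\Expect_\xi|g|$ for all $g$, where $\Expect_\xi$ is the uniform average.

\begin{theorem}\label{th:lower}
For every sufficiently large $n$ there are a market with $m=O(n)$ straddles and bounds $b_i$ with the following property, where $\beta=\sum_ib_i$. For every $N\geq1$ there is a form $f$ with $f(1)=1$, of order $N$ for both {\rm(B)} and {\rm(P)}, such that
\[
\max_i\frac{|f(e_i)-\Expect_\nu[e_i]|}{b_i}\geq\frac1\beta\sum_i|f(e_i)-\Expect_\nu[e_i]|\geq c\min\Big(1,\frac nN\Big)^2
\]
for all probability measures $\nu$ on $\reals_+^n$ with finite mean. The prices $p_i=f(e_i)$ pass the unbounded test of order $N$, and $\sum_ip_i\leq\beta$.
\end{theorem}
\begin{proof}
\emph{The market.} Take the system above with $d=n-1$. Put $m=17M$, $\Lambda=3+6m/n$, $v_i=x_i-\Lambda$ and $y_j=\chi_j\sum_{i\in I_j}v_i$. Define
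\begin{align*}
U_i&=|v_i+v_n|+|v_i-v_n|-|v_i|-|v_n|,\\
V_j&=-\tfrac16|y_j+3v_n|+\tfrac12|y_j+v_n|-\tfrac12|y_j-v_n|+\tfrac13|y_j-3v_n|,\\
F&=\sum_{j=1}^M\Big(V_j+\sum_{i\in I_j}U_i-\tfrac13|v_n|\Big).
\end{align*}
The straddles of the market are the $17M$ absolute values in $F$, listed with repetition. Their coefficients in $F$ have modulus at most one. Let $b_i=\Lambda+1$ for the assets and $b_i=6$ for the straddles. Then $\beta=2(\Lambda-1)n=O(M)$.

At a point $v=t(\xi,1)$, with $t\in\reals$, all $U_i$ vanish. Checking the four cases $y_j=\pm t,\pm3t$ shows that $V_j=|t|$ if $\xi$ violates equation $j$, and $V_j=0$ otherwise. For a general $v$ we have $U_i=\big||v_i|-|v_n|\big|$, so we can choose $\xi$ with $|v_i-\xi_iv_n|=U_i$. Since $V_j$ is $1$-Lipschitz in $y_j$, the value of $F$ at $v$ is at least its value at $v_n(\xi,1)$. Therefore $F\geq0$ everywhere.

\emph{Restriction to rays.} Let $x(\vartheta,\xi)$ be the point with $v=\sin^2\vartheta\,(\xi,1)$. Let $\mathcal T_l$ be the space of functions $T(\vartheta,\xi)$ that are trigonometric polynomials of degree at most $l$ in $\vartheta$ and whose $j$th Taylor coefficient at $\vartheta=0$ has degree at most $3j$ in $\xi$, for all $j$. Then $\mathcal T_l\mathcal T_{l'}\subset\mathcal T_{l+l'}$, and elements of $\A_1$ restrict to elements of $\mathcal T_2$.

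Each of $e_i$, $u_\omega$, $b_i-e_i$ and $v_i+1$ restricts to $g_0\cos^2\vartheta+g_1(\xi)\sin^2\vartheta$. Here $g_0\geq0$ is constant, and $g_1\geq0$ depends on at most three coordinates. Since $\sqrt{g_1}$ has degree at most three, this is a sum of squares of elements of $\mathcal T_1$. So is $\beta-\sum_ie_i=\sum_i(b_i-e_i)$. For either system, every element of $\Cone_N$ therefore restricts to a sum of squares of elements of $\mathcal T_N$.

\emph{The form.} Let $\vartheta_0=\min(1,c_1d/N)$ and $B=c_1d+2$, with $c_1>0$ chosen below. For $T\in\mathcal T_N$ put
\[
\Theta(z,\xi)=T(\vartheta_0z,\xi)\Big(\frac{\sin z}z\Big)^2 .
\]
As a function of $z$, this lies in $L^2(\reals)$ and its Fourier transform is supported in $[-B,B]$. Fourier inversion and Cauchy--Schwarz give $|\partial_z^j\Theta|\leq B^{j+1/2}\|\Theta(\cdot,\xi)\|_2$.

Let $j_0=\lfloor c_0d/3\rfloor$. Fix $c_1$ so small that $B^{j_0}/j_0!\leq(3B/j_0)^{j_0}\leq4^{-d}$ for all large $d$. The Taylor expansion at $z=0$, with remainder of order $j_0$, gives $\Theta(1,\xi)=g(\xi)+\rho(\xi)$, where
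\[
\deg g\leq c_0d,\qquad|\rho(\xi)|\leq4^{-d}\sqrt B\,\|\Theta(\cdot,\xi)\|_2 .
\]
Since $\Theta(1,\cdot)^2=g^2+2\Theta(1,\cdot)\rho-\rho^2$ and $\widetilde\Expect g^2\geq0$, we obtain
\[
\widetilde\Expect\,\Theta(1,\cdot)^2\geq-\eta\,\Expect_\xi\|\Theta(\cdot,\xi)\|_2^2,\qquad\eta=3B\,2^{-d}.
\]
This shows that the form
\[
L(h)=\sin^4(1)\,\widetilde\Expect\,h(x(\vartheta_0,\cdot))+\eta\int_\reals\Expect_\xi\,h(x(\vartheta_0z,\xi))\Big(\frac{\sin z}z\Big)^4dz
\]
has order $N$ for both systems. We have $L(1)=\sin^4(1)+O(\eta)$, and we set $f=L/L(1)$.

\emph{The pricing error.} On the rays, $F=\sin^2\vartheta\,(\mathrm{viol}(\xi)-M/3)$, where $\mathrm{viol}$ counts the violated equations and $\widetilde\Expect\,\mathrm{viol}=0$. So
\[
L(F)\leq-\frac M3\sin^4(1)\sin^2\vartheta_0+\eta M\vartheta_0^2\int_\reals\frac{\sin^4z}{z^2}\,dz\leq-cM\vartheta_0^2
\]
for large $d$, uniformly in $N$. As $\Expect_\nu F\geq0$, it follows that $\sum_i|f(e_i)-\Expect_\nu[e_i]|\geq-f(F)\geq c\beta\vartheta_0^2$. The first inequality in the statement holds because $\beta=\sum_ib_i$.

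Finally, $f(v_i+1)\geq0$ and $0\leq f(e_i)\leq b_i$ give $\beta/2=(\Lambda-1)n\leq\Pi\leq\beta$. The substitution $x_0=\Pi$ sends $\tilde e_i$ to $e_i$, and sends $3\Pi-x_0-\sum_i\tilde e_i$ to $(2\Pi-\beta)+(\beta-\sum_ie_i)$. Composing it with $f$ shows that $p$ passes the unbounded test.
\end{proof}

The form $f$ is a signed measure, so imposing further linear identities between payoffs would not exclude it. It also satisfies the truncation of (\ref{eq:source}), so the rate $N^{-2}$ is exact for the original conditions of \cite{dA03}. For those conditions alone, with $N\geq n$ and the largest error measured in units of the single bound $\beta$, our results place the worst case between $cn/N^2$ and $Cn^2/N^2$. We have not determined the power of $n$ in that normalization, nor the best dependence on $k$ in (\ref{eq:intro}).

\section{Price bounds and static hedging}

We now add to the market a straddle $e_0$ whose price is to be bounded. This does not change $n$. We work with system (B) and assume that $X$ is not empty.

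\subsection{Price bounds via semidefinite programming}

The semidefinite lower bound of order $N$, and the exact bound for quotes with a relative spread $\epsilon$, are
\begin{align*}
\pi_N&=\inf\{f(e_0):f\mbox{ has order }N,\ f(1)=1,\ f(e_i)=p_i\mbox{ for }i\geq1\},\\
\pi(\epsilon)&=\inf\{\Expect_\nu[e_0]:|\Expect_\nu[e_i]-p_i|\leq\epsilon b_i\mbox{ for }i\geq1\},
\end{align*}
where $\nu$ ranges over the probability measures on $X$ and $\inf\emptyset=+\infty$.

\begin{corollary}
For $N\geq3$ and $\epsilon=C(n/N)^2$, we have $\pi(\epsilon)-\epsilon b_0\leq\pi_N\leq\pi(0)$.
\end{corollary}
\begin{proof}
Every measure on $X$ defines a form of order $N$, which gives the second inequality. For the first, apply Theorem~\ref{th:compact}(i) with $k=1$ to each feasible $f$.
\end{proof}

Upper bounds are treated in the same way. In particular, if no measure on $X$ fits the quotes within a relative spread $\epsilon\leq1$, the semidefinite program is infeasible at an order $O(n/\sqrt\epsilon)$.

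\subsection{Static hedging portfolios and sums of squares}

Dually, every static hedge has a certificate of low degree once a small amount of cash is added. That amount is proportional to the gross size of the position.

\begin{corollary}
Let $F=\mu+\sum_{i=0}^{n+m}\mu_ie_i$ be nonnegative on $X$, and let $N\geq5$. There are sums of squares $\sigma\in\Sigma_N$ and $\sigma_i,\sigma_i'\in\Sigma_{N-1}$ such that
\[
F+C\Big(\frac nN\Big)^2\sum_i|\mu_i|b_i=\sigma+\sum_i\sigma_ie_i+\sum_i\sigma_i'(b_i-e_i).
\]
\end{corollary}
\begin{proof}
Rescale so that $b_i=1$. We may assume that some $\mu_i\neq0$. Let $d=\lfloor(N-1)/2\rfloor$. For products $s,s'$ of at most $d$ payoffs, (\ref{eq:monomial}) and the identity
\[
2(1\pm ss')=(s\pm s')^2+(1-s^2)+(1-s'^2)
\]
show that $1\pm ss'\in\Cone_N$. So $1$ is an interior point of the cone $\Cone_N\cap\A_{2d}$ in $\A_{2d}$. If $F+\epsilon$ lies outside this cone, separation gives a form $f$ of order $2d$ with $f(1)=1$ and $f(F)\leq-\epsilon$. Theorem~\ref{th:compact}(i) then yields $\epsilon\leq C(n/2d)^2\sum_i|\mu_i|$. Hence $F+\epsilon\in\Cone_N$ for every larger $\epsilon$, and $2d\geq N/2$ completes the proof.
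\end{proof}

Taking for $F$ the difference between $e_0$ and a sub-replicating portfolio shows that $\pi_N$ is at least the price of that portfolio minus $C(n/N)^2\sum_i|\mu_i|b_i$. For $N\geq n$, the portfolio in the proof of Theorem~\ref{th:lower} shows that a certificate can require a cash amount of this order.

\begin{thebibliography}{99}

\bibitem{BKS17} B.~Barak, P.~Kothari and D.~Steurer, \emph{Quantum entanglement, sum of squares, and the log rank conjecture}, Proc. STOC, 2017.

\bibitem{BRS11} B.~Barak, P.~Raghavendra and D.~Steurer, \emph{Rounding semidefinite programming hierarchies via global correlation}, Proc. FOCS, 2011.

\bibitem{BB06} D.~Bertsimas and N.~Bushueva, \emph{Option pricing without price dynamics: a probabilistic approach}, arXiv:math/0612075.

\bibitem{BP02} D.~Bertsimas and I.~Popescu, \emph{On the relation between option and stock prices: a convex optimization approach}, Oper. Res. \textbf{50} (2002), 358--374.

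\bibitem{BN71} P.~L. Butzer and R.~J. Nessel, \emph{Fourier analysis and approximation}, vol.~1, Birkh\"auser, 1971.

\bibitem{dA03} A.~d'Aspremont, \emph{A harmonic analysis solution to the static basket arbitrage problem}, arXiv:math/0309048.

\bibitem{dA05} A.~d'Aspremont, \emph{A market test for the positivity of Arrow-Debreu prices}, arXiv:cs/0510027.

\bibitem{dAEG06} A.~d'Aspremont and L.~El~Ghaoui, \emph{Static arbitrage bounds on basket option prices}, Math. Program. \textbf{106} (2006), 467--489.

\bibitem{FF21} K.~Fang and H.~Fawzi, \emph{The sum-of-squares hierarchy on the sphere and applications in quantum information theory}, Math. Program. \textbf{190} (2021), 331--360.

\bibitem{GKV26} S.~Gribling, E.~de~Klerk and J.~C. Vera, \emph{Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies}, arXiv:2605.31496.

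\bibitem{Gri01} D.~Grigoriev, \emph{Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity}, Theoret. Comput. Sci. \textbf{259} (2001), 613--622.

\bibitem{HW87} D.~Haussler and E.~Welzl, \emph{$\varepsilon$-nets and simplex range queries}, Discrete Comput. Geom. \textbf{2} (1987), 127--151.

\bibitem{HVZ26} O.~Heijmans-Kuryatnikova, J.~C. Vera and L.~F. Zuluaga, \emph{Degree bounds for Positivstellens\"atze of general semialgebraic sets}, arXiv:2605.15821.

\bibitem{HKK21} D.~Henrion, F.~Kirschner, E.~de~Klerk, M.~Korda, J.-B. Lasserre and V.~Magron, \emph{Revisiting semidefinite programming approaches to options pricing: complexity and computational perspectives}, arXiv:2111.07701.

\bibitem{HLW05} D.~Hobson, P.~Laurence and T.-H. Wang, \emph{Static-arbitrage upper bounds for the prices of basket options}, Quant. Finance \textbf{5} (2005), 329--342.

\bibitem{NPX20} A.~Neufeld, A.~Papapantoleon and Q.~Xiang, \emph{Model-free bounds for multi-asset options using option-implied information and their exact computation}, arXiv:2006.14288.

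\bibitem{SSG23} W.~Salmon, S.~Strelchuk and T.~Gur, \emph{Provable advantage in quantum PAC learning}, arXiv:2309.10887.

\bibitem{Sch90} R.~E. Schapire, \emph{The strength of weak learnability}, Machine Learning \textbf{5} (1990), 197--227.

\bibitem{Sch08} G.~Schoenebeck, \emph{Linear level Lasserre lower bounds for certain $k$-CSPs}, Proc. FOCS, 2008, 593--602.

\bibitem{Sim15} H.~U. Simon, \emph{An almost optimal PAC algorithm}, Proc. COLT, 2015.

\bibitem{Ste96} G.~Stengle, \emph{Complexity estimates for the Schm\"udgen Positivstellensatz}, J. Complexity \textbf{12} (1996), 167--174.

\bibitem{Sze75} G.~Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{TB26} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas and J.~Vera, \emph{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638.

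\bibitem{VC71} V.~N. Vapnik and A.~Ya. Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. \textbf{16} (1971), 264--280.

\end{thebibliography}

\end{document}
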